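\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\setlist[description]{style=unboxed,font=\normalfont\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\Delta t}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eunif}{\epsilon_{\mathrm{unif}}}
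\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\trace}{trace}
\allowdisplaybreaks

\title{Sharp strong error bounds for neural network simulations of\\ fully coupled forward-backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{description}
\item[Keywords:] Forward-backward stochastic differential equations, neural networks, strong error bounds, regularisation by noise, time reversal, and multilevel Monte Carlo.
\item[MSC codes:] 65C30, 60H35, 60H10, 60H50, 65C05, and 65M15.
\end{description}

\begin{abstract}
We study Raissi's scheme for simulating a forward-backward stochastic differential equation from a neural network approximation of the associated partial differential equation. Sheridan-Methven bounded its strong error by $\max\{\epsilon,\dt^{1/2}\}$, where $\epsilon$ is the network's uniform error. That proof is one dimensional and covers drifts which do not depend on the process $Z$. We treat drifts depending on $Z$, in every dimension and every $L^p$-norm, uniformly over the time grid, with constants polynomial in the dimension, and with $\epsilon$ measured only along the simulated paths. We determine the worst case error, up to constants, as a function of $\epsilon$, $\dt$, and the loss. For a loss of its natural size $O(\dt)$ and a drift with an $\alpha$-H\"older derivative in $Z$, the error in $(X,Y)$ has order $\max\{\epsilon^{(1+\alpha)/2},\dt^{1/2}\}$. Smooth drifts therefore achieve the full rate in $\epsilon$, although the approximation of $Z$ which drives them is only accurate to order $\epsilon^{1/2}$. With no condition on the loss, the bound $\max\{\epsilon,\dt^{1/2}\}$ holds if and only if the drift is affine in $Z$. A finite difference version of the scheme achieves it for all smooth drifts.
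\end{abstract}

\section{Introduction}
\label{sec:introduction}

Forward-backward stochastic differential equations describe a state $X$, a value $Y$, and a sensitivity $Z$ which evolve together, subject to conditions at both ends of a time interval. They are a standard tool in finance and stochastic control. Their solutions are generated by the solution $u$ of a quasi-linear partial differential equation, with $Y$ read off from $u$ and $Z$ from its gradient. In high dimensions $u$ is commonly replaced by a neural network $\hat u$, following E, Han and Jentzen \cite{EHJ} and Raissi \cite{Raissi}. Paths are then simulated by inserting $\hat u$ and $\nabla\hat u$ into the Euler-Maruyama scheme.

To use these paths in multilevel Monte Carlo, one must know how accurate a network is needed for a given time step $\dt$. Sheridan-Methven \cite[theorem~3.6]{SM} gave the bound $\max\{\epsilon,\dt^{1/2}\}$ for the strong error in one dimension, where $\epsilon$ is the uniform error of $\hat u$. The proof covers drifts which depend on $X$ and $Y$. In control problems, however, the drift depends on $Z$, and a small error in $\hat u$ does not imply a comparably small error in $\nabla\hat u$. Even with a bounded Hessian the gradient can be wrong by $\epsilon^{1/2}$, and Gr\"onwall's inequality passes this loss on to $X$ and $Y$.

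This report shows that for smooth drifts the loss does not occur. The error in $Z$ is essentially the gradient of a small function, and such a gradient averages out along a noisy path. Only the non-linear part of the drift's response to it survives.

\subsection{Contributions of this report}

Below, $\epsilon$ is the error of $\hat u$ along the simulated paths, $\eta$ is the corresponding root mean square error of the network's approximation of $Z$, and $\Loss\geq\dt$ is a bound on Raissi's loss. The drift has an $\alpha$-H\"older derivative in $Z$, where $\alpha=0$ means that it is merely Lipschitz.

\begin{description}
\item[Strong error bounds:] Our main result, theorem~\ref{thm:main}, bounds the error in $(X,Y)$ by a multiple of
\begin{equation}
\label{eq:intro}
\dt^{1/2}+\min\bigl\{1,\ \epsilon\,(\Loss/\dt)^{1/2}+\Loss\bigr\}^{(1+\alpha)/2}.
\end{equation}
For $\alpha=1$ and $\Loss=O(\dt)$ this is $O(\max\{\epsilon,\dt^{1/2}\})$. The bound holds in every $L^p$-norm with the maximum over time inside the expectation, and its constant is polynomial in the dimension. It rests on theorem~\ref{thm:gradient}, which for $\alpha=1$ gives the bound $\dt^{1/2}+\epsilon+\eta^2$, quadratic in the gradient error.

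\item[Loss function quantification:] Raissi's loss is known to be biased. We show that together with $\epsilon$ it nevertheless controls $\eta$, with no assumption on the network's second derivatives (theorem~\ref{thm:loss}).

\item[Matching lower bounds:] The bound \eqref{eq:intro} is attained for every $\alpha$, $\epsilon$, $\dt$, and $\Loss$ (theorem~\ref{thm:lower}). For any fixed equation, the bound of \cite{SM} holds with no condition on the loss exactly when the drift is affine in $Z$. For every other drift the scheme can fail to converge (theorem~\ref{thm:affine}).

\item[A scheme needing no condition on the loss:] If $\epsilon$ bounds the uniform error, then replacing $\nabla\hat u$ by central differences with step $\epsilon^{1/2}$ restores the bound $\max\{\epsilon,\dt^{1/2}\}$ whenever $\alpha=1$ (theorem~\ref{thm:fd}).
\end{description}

\subsection{Structure of this report}

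\begin{description}
\item[Section~\ref{sec:preliminaries}:] Sets out the equations, the scheme, and the assumptions, and discusses earlier work.
\item[Section~\ref{sec:analysis}:] Proves the upper and lower bounds.
\item[Section~\ref{sec:future}:] Lists questions left open.
\item[Section~\ref{sec:conclusions}:] Summarises the findings.
\end{description}

\section{Mathematical preliminaries}
\label{sec:preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_p$ for the $L^p$-norm of a random variable, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis of $\R^d$. The gradient $\nabla$ and Hessian $\nabla^2$ act in space.

\subsection{Forward-backward stochastic differential equations}

Let $W$ be a $d$-dimensional Brownian motion and $X_0$ an independent initial value, and let $(\mathcal F_t)$ be the filtration they generate. On $[0,T]$ we consider
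\begin{subequations}
\label{eq:fbsde}
\begin{align}
\mathrm dX_t&=a(t,X_t,Y_t,Z_t)\dd t+b(t,X_t,Y_t)\dd W_t,\\
\mathrm dY_t&=\phi(t,X_t,Y_t,Z_t)\dd t+Z_t\cdot\mathrm dW_t,\qquad Y_T=g(X_T),
\end{align}
\end{subequations}
where $X_t,Z_t\in\R^d$ and $Y_t\in\R$. As in \cite{SM} we call $Z$ the \emph{hidden process}.

Fix constants $K\geq1$ and $R\geq\max\{K,d\}$. We keep them separate because our bounds are polynomial in $R$.

\begin{definition}
A function $f(t,w)$, where $w$ collects all the spatial arguments, is \emph{regular} if
\[
|f(t,w)-f(t,w')|\leq K|w-w'|,\qquad |f(t,0)|\leq R,\qquad |f(t,w)-f(s,w)|\leq R(1+|w|)|t-s|^{1/2}.
\]
\end{definition}

\begin{assumption}
\label{as:coefficients}
The functions $a$, $b$, and $\phi$ are regular, and $X_0$ has finite moments of all orders.
\end{assumption}

\begin{assumption}
\label{as:elliptic}
We have $bb^\top\geq K^{-2}\Id$ everywhere.
\end{assumption}

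\begin{assumption}
\label{as:pde}
There is a regular function $u$, of class $C^{1,2}$ on $[0,T)\times\R^d$, which solves
\begin{equation}
\label{eq:pde}
\partial_tu+A\cdot\nabla u+\tfrac12\trace(BB^\top\nabla^2u)=\phi(t,x,u,v),\qquad u(T,\cdot)=g,
\end{equation}
where $B\coloneqq b(t,x,u)$, $v\coloneqq B^\top\nabla u$, and $A\coloneqq a(t,x,u,v)$. The function $v$ is also regular.
\end{assumption}

The functions $A$ and $B$ are Lipschitz in $x$, so $\mathrm dX_t=A(t,X_t)\dd t+B(t,X_t)\dd W_t$ has a unique strong solution. By It\^o's formula, $Y_t\coloneqq u(t,X_t)$ and $Z_t\coloneqq v(t,X_t)$ complete it to a solution of \eqref{eq:fbsde}. This is the construction of Ma, Protter and Yong \cite{MPY}, and it gives the solution we approximate. These assumptions do not restrict the horizon or the strength of the coupling. They are implied by those of Bender and Flierl \cite[assumptions~2.1 and~2.4]{BF}.

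The next assumption records how smoothly the drift depends on the hidden process.

\begin{assumption}
\label{as:alpha}
There are $\alpha\in[0,1]$, $\kappa\in[0,R]$, and a Borel matrix field $J(t,x)$ with $|J|\leq R$ and $|J(t,x)-J(t,x')|\leq R|x-x'|^\alpha$, such that for all $t$, $x$, and $z$
\begin{equation}
\label{eq:alpha}
\bigl|a\bigl(t,x,u(t,x),v(t,x)+z\bigr)-A(t,x)-J(t,x)z\bigr|\leq\kappa|z|^{1+\alpha}.
\end{equation}
\end{assumption}

\begin{remark}
\label{rem:alpha}
Assumption~\ref{as:alpha} always holds with $\alpha=0$, $J=0$, and $\kappa=K$. If $\partial_za$ is $\alpha$-H\"older in $(x,y,z)$, uniformly in $t$, it holds with $J=\partial_za(t,x,u,v)$ and a suitable $R$. If $a$ does not depend on $z$, it holds with $\alpha=1$, $J=0$, and $\kappa=0$.
\end{remark}

\subsection{Neural networks}

Let $\dt=T/N\leq1$, $t_n=n\dt$, and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. We regard the trained network $\hat u$ as a given deterministic function.

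\begin{assumption}
\label{as:network}
Each $\hat u(t_n,\cdot)$ is $K$-Lipschitz, and $|\hat u(t_n,0)|\leq R$. We write $\nabla\hat u$ for any Borel version of the almost everywhere gradient with $|\nabla\hat u|\leq K$.
\end{assumption}

This allows ReLU networks and requires no regularity in time. We call assumptions \ref{as:coefficients}--\ref{as:network} the \emph{standard assumptions}, and they are in force throughout.

The scheme of Raissi \cite{Raissi} starts from $\hX_0=X_0$ and sets
\begin{subequations}
\label{eq:scheme}
\begin{align}
\hY_n&\coloneqq\hat u(t_n,\hX_n),\\
\hZ_n&\coloneqq b(t_n,\hX_n,\hY_n)^\top\nabla\hat u(t_n,\hX_n),\label{eq:schemeZ}\\
\hX_{n+1}&\coloneqq\hX_n+a(t_n,\hX_n,\hY_n,\hZ_n)\dt+b(t_n,\hX_n,\hY_n)\Delta W_n.
\end{align}
\end{subequations}
These processes carry a superscript $\theta$ in \cite{SM}. The network is trained on the residuals
\[
r_n\coloneqq\hY_{n+1}-\hY_n-\phi(t_n,\hX_n,\hY_n,\hZ_n)\dt-\hZ_n\cdot\Delta W_n.
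\]

\begin{definition}
Let $e_n\coloneqq\hY_n-u(t_n,\hX_n)$ and $\zeta_n\coloneqq\hZ_n-v(t_n,\hX_n)$. For $p\geq1$ the \emph{value error}, \emph{gradient error}, and \emph{loss} of the network are
\[
\epsilon_p\coloneqq\Bigl\|\max_{n\leq N}|e_n|\Bigr\|_p,\qquad
\eta_p\coloneqq\Bigl\|\dt\sum_{n<N}|\zeta_n|^2\Bigr\|_p^{1/2},\qquad
\Loss_p\coloneqq\Bigl\|\sum_{n<N}r_n^2\Bigr\|_p.
\]
The \emph{strong errors} of the scheme are
\[
\Err_p\coloneqq\Bigl\|\max_{n\leq N}\bigl(|X_{t_n}-\hX_n|+|Y_{t_n}-\hY_n|\bigr)\Bigr\|_p,\qquad
\Err^Z_p\coloneqq\Bigl\|\Bigl(\sum_{n<N}\int_{t_n}^{t_{n+1}}|Z_t-\hZ_n|^2\dd t\Bigr)^{1/2}\Bigr\|_p.
\]
\end{definition}

Every $\epsilon_p$ is at most the uniform error $\eunif\coloneqq\max_n\sup_x|\hat u(t_n,x)-u(t_n,x)|$, and can be small when $\eunif$ is infinite. The quantity $\Loss_1$ is the expectation of Raissi's loss per path without its terminal penalty, so it is at most the full expected loss. It is evaluated on the simulation grid, and can be estimated by sampling.

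\subsection{Multilevel Monte Carlo}

Multilevel Monte Carlo \cite{Giles} estimates the mean of a functional $P$ through the sum $\E(\widehat P_0)+\sum_{l\geq1}\E(\widehat P_l-\widehat P_{l-1})$, where the two terms of each correction share a Brownian path. In the framework proposed in \cite{SM}, both the time step and the network are refined as $l$ increases. The number of samples needed is governed by the variances of the corrections, so a bound on $\Err_2$ is required.

\subsection{Previous research}
\label{sec:previous}

Our starting point is Sheridan-Methven \cite{SM}, whose result we restate as theorem~\ref{thm:SM}. Most other analyses of coupled equations give a posteriori bounds, in the tradition of Bender and Steiner \cite{BS}. Han and Long \cite{HL} treat the deep BSDE method under weak coupling or monotonicity, and Negyesi, Huang and Oosterlee \cite{NHO} extend this to drifts depending on $Z$. Reisinger, Stockinger and Zhang \cite{RSZ} treat fully coupled McKean-Vlasov equations. Bender and Flierl \cite[theorem~3.1]{BF} allow strong coupling through $Z$ when \eqref{eq:pde} has a smooth solution. Further residual-based estimates appear in \cite{Zhang,CLX,FG}.

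The bounds in \cite{HL,NHO,RSZ,BF} control the errors in $X$, $Y$, and $Z$ by one common quantity. The accuracy they guarantee for $(X,Y)$ is therefore never better than the error in $Z$. For smooth drifts we replace that error by its square. On the other hand, their right-hand sides are computable, whereas ours, like that of \cite{SM}, involve the network's value error. The bias of Raissi's loss, discussed heuristically in \cite{SM}, was established by Park and Tu \cite{PT}.

That gradients average out along Brownian paths is an estimate of Davie \cite{Davie}. Shaposhnikov \cite{Shaposhnikov} proved it by time reversal, using the work of F\"ollmer, Protter and Shiryaev \cite{FPS}. The underlying splitting into a forward and a backward martingale is due to Lyons and Zheng \cite{LZ}. For forward equations in continuous time, Galeati and Ling \cite[theorem~1.2]{GL} prove stability with respect to a Sobolev norm of the drift of order $-1$. L\^e and Ling \cite[theorems~2.2 and~2.3]{LL} prove a counterpart for a tamed Euler scheme, with logarithmic losses in both the time step and the perturbation. These are the closest precedents for the linear part of our argument. They use Lebesgue norms over $\R^d$ with exponent above $d$. Our lemma~\ref{lem:averaging} is a discrete estimate with no logarithms, which measures the perturbation along the simulated paths and has polynomial constants.

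Controlling a time reversal by entropy goes back to F\"ollmer \cite{Follmer}. Fisher information bounds for Euler schemes with regular drifts are given in \cite{LW,LWW}. Here the drift contains $\nabla\hat u$ and has no modulus of continuity, so we prove the bound we need.

\section{Numerical analysis}
\label{sec:analysis}

We first bound the gradient error using the loss. We then show how the value and gradient errors determine the strong error, and finally prove that the resulting bounds cannot be improved.

\subsection{Convenient notation}

We write $\E_n$ for expectation conditional on $\mathcal F_{t_n}$, and $V^*\coloneqq\max_n|V_n|$ for a finite sequence $V$. The letter $c$ denotes a constant, which may change between occurrences and depends only on $K$, $T$, and the integrability exponents in use. All these exponents are finite.

\begin{definition}
We write $f\preceq f'$ if $f\leq c\,(R+\|X_0\|_c)^cf'$ for some such $c\geq1$.
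\end{definition}

The hidden constant is thus independent of $\dt$ and of the network. For fixed $K$ and $T$ it is polynomial in $d$ whenever $R$ and the moments of $X_0$ are. We use the Burkholder-Davis-Gundy inequality for vector valued It\^o integrals, whose constants do not depend on the dimension.

The scheme is a Markov chain $\hX_{n+1}=\hX_n+\mu_n(\hX_n)\dt+\sigma_n(\hX_n)\Delta W_n$, with $\sigma_n(x)\coloneqq b(t_n,x,\hat u)$ and $\mu_n(x)\coloneqq a(t_n,x,\hat u,\sigma_n^\top\nabla\hat u)$. These Borel functions satisfy
\begin{equation}
\label{eq:chain}
|\mu_n(x)|+|\sigma_n(x)|\leq c(R+|x|),\qquad|\sigma_n(x)-\sigma_n(x')|\leq c|x-x'|,\qquad\sigma_n\sigma_n^\top\geq K^{-2}\Id.
\end{equation}
Linear growth gives the usual moment bounds: for $p\geq2$,
\begin{equation}
\label{eq:moments}
\|\hX^*\|_p+\Bigl\|\sup_t|X_t|\Bigr\|_p\leq c(R+\|X_0\|_p),\qquad\|X_t-X_s\|_p\preceq|t-s|^{1/2}.
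\end{equation}
We will twice use the following inequality of Garsia \cite{Garsia}.

\begin{lemma}
\label{lem:garsia}
Let $p\geq1$, and let $0=V_{-1}\leq V_0\leq\dots\leq V_N$ be adapted and in $L^p$. If $U\geq0$ satisfies $\E_k(V_N-V_{k-1})\leq\E_k(U)$ for $0\leq k\leq N$, then $\|V_N\|_p\leq p\|U\|_p$.
\end{lemma}

\begin{proof}
For $p=1$ take $k=0$. For $p>1$ we have
\[
V_N^p=p\int_0^{V_N}(V_N-x)\dd(x^{p-1})\leq p\sum_k(V_N-V_{k-1})(V_k^{p-1}-V_{k-1}^{p-1}).
\]
Hence $\E(V_N^p)\leq p\,\E(UV_N^{p-1})$, and H\"older's inequality gives the claim.
\end{proof}

\subsection{The loss function}

We begin with the size of the loss at the exact solution. Suppressing $t$, the identity
\[
B(x)^\top(\nabla u(x)-\nabla u(x'))=v(x)-v(x')-(B(x)-B(x'))^\top\nabla u(x')
\]
shows that $\nabla u$ is $c$-Lipschitz. Then \eqref{eq:pde} gives $|\partial_tu|\preceq(1+|x|)^2$. By Taylor's theorem and \eqref{eq:moments}, for every $p\geq1$,
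\begin{equation}
\label{eq:taylor}
u(t_{n+1},\hX_{n+1})-u(t_n,\hX_n)=\nabla u(t_n,\hX_n)\cdot\sigma_n(\hX_n)\Delta W_n+r_n',\qquad\|r'_n\|_{2p}\preceq\dt.
\end{equation}
In particular $\Loss_p\preceq\dt$ when $\hat u=u$. The same argument gives $\Loss_p=O(\dt)$ for networks with bounded $\partial_t\hat u$ and $\nabla^2\hat u$. A loss of smaller order cannot be expected, since $\Loss_1/\dt$ contains a Hessian term which persists as $\dt\to0$ \cite[\S\,4.1]{PT}. We therefore only consider bounds $\Loss\geq\dt$ on the loss, and define
\begin{equation}
\label{eq:etabar}
\bar\eta\coloneqq\min\bigl\{1,\ \epsilon\,(\Loss/\dt)^{1/2}+\Loss\bigr\}^{1/2}.
\end{equation}

\begin{theorem}
\label{thm:loss}
Let $p\geq1$, $\epsilon_{2p}\leq\epsilon\leq1$, and $\Loss\geq\max\{\Loss_p,\dt\}$. Then $\eta_p\preceq\bar\eta$.
\end{theorem}

\begin{proof}
As $|\zeta_n|\preceq1+|\hX_n|$, we have $\eta_p\preceq1$. For the other bound let $\gamma_n\coloneqq\sigma_n(\hX_n)^\top\nabla(\hat u-u)(t_n,\hX_n)$. Then $\zeta_n-\gamma_n=(\sigma_n-B)^\top\nabla u$, so $|\zeta_n-\gamma_n|\leq K^2|e_n|$. The definition of $r_n$ and \eqref{eq:taylor} give
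\[
e_{n+1}-e_n=\gamma_n\cdot\Delta W_n+\varrho_n,\qquad\varrho_n\coloneqq r_n+\phi(t_n,\hX_n,\hY_n,\hZ_n)\dt-r_n'.
\]
With all sums over $n<N$, put $Q\coloneqq\dt\sum|\gamma_n|^2$ and $S\coloneqq\sum\varrho_n^2$, so that $\|S\|_p\preceq\Loss$. From
\[
\sum(e_{n+1}-e_n)^2=e_N^2-e_0^2-2\sum e_n(e_{n+1}-e_n)
\]
and the Cauchy-Schwarz inequality we obtain
\[
U\coloneqq\sum(\gamma_n\cdot\Delta W_n)^2\leq2(e^*)^2+4\Bigl|\sum e_n\gamma_n\cdot\Delta W_n\Bigr|+4e^*(NS)^{1/2}+2S.
\]
Since $\E_n((\gamma_n\cdot\Delta W_n)^2)=|\gamma_n|^2\dt$, lemma~\ref{lem:garsia} applied to the partial sums of $Q$ gives $\|Q\|_p\leq p\|U\|_p$. By the Burkholder-Davis-Gundy and H\"older inequalities, the stochastic sum has $L^p$-norm at most $c\|e^*Q^{1/2}\|_p\leq c\,\epsilon\|Q\|_p^{1/2}$. Therefore
\[
\|Q\|_p\leq c\bigl(\epsilon^2+\epsilon\|Q\|_p^{1/2}+\epsilon(N\|S\|_p)^{1/2}+\|S\|_p\bigr).
\]
As $\|Q\|_p$ is finite, Young's inequality absorbs the second term, and so
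\[
\eta_p^2\leq c(\|Q\|_p+\epsilon^2)\preceq\epsilon^2+\epsilon(\Loss/\dt)^{1/2}+\Loss.
\]
Finally $\epsilon^2\leq\epsilon(\Loss/\dt)^{1/2}$, which completes the proof.
\end{proof}

\subsection{Strong error bounds}

For comparison we restate the result we are improving.

\begin{theorem}[{Sheridan-Methven \cite[theorem~3.6]{SM}}]
\label{thm:SM}
Let $d=1$, let $a$ be independent of $z$, and let $u$ and $\hat u$ be bounded with bounded gradients. Suppose $|u-\hat u|\leq\epsilon$ everywhere. Under the Lipschitz, growth, and ellipticity conditions of \cite{SM},
\[
\E\bigl(|X_{t_n}-\hX_n|+|Y_{t_n}-\hY_n|\bigr)=O(\max\{\epsilon,\dt^{1/2}\}).
\]
\end{theorem}

The restriction on $a$ is not part of the statement in \cite{SM}, but the proofs there write the drift as a function of $(t,x,y)$. Section~\ref{sec:sharp} shows that some restriction is needed.

\subsubsection{Reduction to an accumulated defect}

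Define the accumulated defect of the scheme by
\begin{equation}
\label{eq:defect}
D_n\coloneqq\sum_{j<n}\bigl(\mu_j(\hX_j)-A(t_j,\hX_j)\bigr)\dt+\sum_{j<n}\bigl(\sigma_j(\hX_j)-B(t_j,\hX_j)\bigr)\Delta W_j.
\end{equation}
The following form of the usual stability estimate keeps the absolute value outside these sums, which leaves room for cancellation.

\begin{lemma}
\label{lem:stability}
Let $p\geq1$ and $\chi_n\coloneqq\hX_n-X_{t_n}$. Then $\|\chi^*\|_p\preceq\dt^{1/2}+\|D^*\|_p$ and $\|D^*\|_p\preceq\dt^{1/2}+\|\chi^*\|_p$.
\end{lemma}

\begin{proof}
Let
\[
D'_n\coloneqq\sum_{j<n}\int_{t_j}^{t_{j+1}}\bigl(A(t,X_t)-A(t_j,X_{t_j})\bigr)\dd t+\sum_{j<n}\int_{t_j}^{t_{j+1}}\bigl(B(t,X_t)-B(t_j,X_{t_j})\bigr)\dd W_t.
\]
By regularity and \eqref{eq:moments}, both integrands are $\preceq\dt^{1/2}$ in $L^{2p}$, so $\|(D')^*\|_p\preceq\dt^{1/2}$. Moreover
\[
\chi_n-D_n+D'_n=\sum_{j<n}\bigl(A(t_j,\hX_j)-A(t_j,X_{t_j})\bigr)\dt+\sum_{j<n}\bigl(B(t_j,\hX_j)-B(t_j,X_{t_j})\bigr)\Delta W_j.
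\]
Put $\beta_n\coloneqq\|\max_{j\leq n}|\chi_j|\|_p<\infty$. As $A$ and $B$ are $c$-Lipschitz, the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities give
\[
\Bigl\|\max_{k\leq n}|\chi_k-D_k+D'_k|\Bigr\|_p\leq c\,\Bigl\|\Bigl(\dt\sum_{j<n}|\chi_j|^2\Bigr)^{1/2}\Bigr\|_p\leq c\Bigl(\beta_n\,\dt\sum_{j<n}\beta_j\Bigr)^{1/2}\leq\frac{\beta_n}2+c\,\dt\sum_{j<n}\beta_j.
\]
The right-hand side is at most $c\beta_N$, which proves the second claim. The display also gives $\beta_n\leq2\|D^*\|_p+2\|(D')^*\|_p+c\,\dt\sum_{j<n}\beta_j$, and Gr\"onwall's inequality proves the first.
\end{proof}

\subsubsection{Averaging of gradients along the scheme}

For a random vector $U$ in $\R^d$ with density $f$, write $H(U)\coloneqq-\int f\log f$ for its entropy and $\FI(U)\coloneqq\int|\nabla\log f|^2f$ for its Fisher information. We need three classical facts \cite{Stam,DCT}. Let $U$ have a bounded density and finite variance, let $G$ be an independent standard Gaussian vector, and let $U'=U+\sqrt\tau\,G$ with $\tau>0$. Then
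\begin{subequations}
\begin{align}
H(U')&\geq H(U)+\tfrac\tau2\FI(U'),\label{eq:debruijn}\\
\exp(2H(U')/d)&\geq\exp(2H(U)/d)+2\pi\mathrm e\,\tau,\label{eq:epi}\\
H(U)&\leq\tfrac d2\log\bigl(2\pi\mathrm e\,\E(|U-x|^2)/d\bigr)\quad\text{for any }x\in\R^d.\label{eq:maxent}
\end{align}
\end{subequations}
The first is de Bruijn's identity combined with the decrease of $\FI$ along the heat flow. The second is the entropy power inequality, and the third says that Gaussians maximise entropy.

\begin{lemma}
\label{lem:fisher}
Let $\xi_0=x$ be deterministic, and let $\xi_{n+1}=\xi_n+\mu_n(\xi_n)\dt+\sigma_n(\xi_n)\Delta W_n$ for $n<N'\leq N$, with any Borel coefficients satisfying \eqref{eq:chain}. Then
\[
\dt\sum_{n=1}^{N'}\FI(\xi_n)^{1/2}\leq c(R+|x|)^c.
\]
\end{lemma}

\begin{proof}
We write $M$ for any quantity of the form $c(R+|x|)^c$.

\emph{Reduction to bounded coefficients.} Composing $\mu_n$ and $\sigma_n$ with the projection onto a ball centred at the origin preserves \eqref{eq:chain}. As the radius grows, the resulting chains converge almost surely to $\xi$. Fisher information is lower semicontinuous under convergence in law, because $\FI(U)$ is the supremum of $\E(2\dv F(U)-|F(U)|^2)$ over smooth compactly supported vector fields $F$. We may thus assume that the coefficients are bounded. Their bounds will only be used to justify limits.

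\emph{One step.} The idea is to split off part of the noise as a pure heat flow, and to show that the rest of the step loses little entropy. Fix $n\geq1$ and drop the index from $\xi_n$, $\mu_n$, and $\sigma_n$. Let $\lambda\coloneqq1/(2K^2)$ and $\Gamma\coloneqq\sigma\sigma^\top-\lambda\Id\geq\lambda\Id$. Take standard Gaussian vectors $G$ and $G'$, independent of each other and of $\xi$, and set
\[
U_\tau\coloneqq\xi+\mu(\xi)\tau+\sqrt\tau\,\Gamma(\xi)^{1/2}G,\qquad0<\tau\leq\dt.
\]
Then $\xi_{n+1}$ has the law of $U_{\dt}+\sqrt{\lambda\dt}\,G'$. Let $k_\tau(\xi,y)$ be the conditional Gaussian density of $U_\tau$ given $\xi$, and let $f_\tau(y)\coloneqq\E(k_\tau(\xi,y))$. We have
\[
\partial_\tau f_\tau=\dv\Phi_\tau,\qquad\Phi_\tau(y)\coloneqq\E\bigl(-\mu(\xi)k_\tau(\xi,y)+\tfrac12\Gamma(\xi)\nabla_yk_\tau(\xi,y)\bigr).
\]
Also define
\[
S\coloneqq\nabla_y\log k_\tau(\xi,U_\tau)=-\tau^{-1/2}\Gamma(\xi)^{-1/2}G,\qquad s\coloneqq\nabla\log f_\tau(U_\tau)=\E(S\mid U_\tau).
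\]

As the coefficients are bounded, $k_\tau(x',y)\leq C\tau^{-d/2}\exp(-|y-x'|^2/(C\tau))$ for some $C$, and the transition densities of the chain obey a similar bound. Hence the density of $\xi$ is continuous with a Gaussian upper bound, and $f_\tau$ has a Gaussian upper bound uniformly in $\tau$. The substitution $x'=y-\sqrt\tau w$ shows that $f_\tau$ converges pointwise to the density of $\xi$ as $\tau\to0$. So $H(U_\tau)\to H(\xi)$ by dominated convergence. Locally uniformly in $\tau>0$, the function $|\log f_\tau|$ grows at most quadratically, while $\Phi_\tau$ and $\partial_\tau f_\tau$ have Gaussian decay. Since also $s,S\in L^2$, we may differentiate under the integral and integrate by parts:
\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}H(U_\tau)&=\int\Phi_\tau\cdot\nabla\log f_\tau=\E\bigl(s\cdot(-\mu(\xi)+\tfrac12\Gamma(\xi)S)\bigr)\\
\shortintertext{using $\E(S\mid U_\tau)=s$ and setting $\Xi\coloneqq-\mu(\xi)+\frac12(\Gamma(\xi)-\Gamma(U_\tau))S$}
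&=\tfrac12\E\bigl(s\cdot\Gamma(U_\tau)s\bigr)+\E(s\cdot\Xi)\geq\tfrac\lambda2\|s\|_2^2-\|s\|_2\|\Xi\|_2\geq-\frac{\|\Xi\|_2^2}{2\lambda}.
\end{align*}
By \eqref{eq:chain} we have $|\Gamma(\xi)-\Gamma(U_\tau)|\leq c(R+|\xi|+|U_\tau|)|U_\tau-\xi|$, together with
\[
|U_\tau-\xi|\leq c\sqrt\tau\,(R+|\xi|)(1+|G|),\qquad|S|\leq c\,\tau^{-1/2}|G|.
\]
The powers of $\tau$ cancel, so $\|\Xi\|_2\leq M$. Thus $H(U_{\dt})\geq H(\xi_n)-M\dt$.

\emph{Summation.} Write $H_n\coloneqq H(\xi_n)$. By \eqref{eq:debruijn} and \eqref{eq:epi}, for $n\geq1$,
\begin{align}
\tfrac12\lambda\dt\,\FI(\xi_{n+1})&\leq H_{n+1}-H_n+M\dt,\label{eq:onestep}\\
\exp(2H_{n+1}/d)&\geq\exp(-2M\dt/d)\exp(2H_n/d)+2\pi\mathrm e\lambda\dt.\label{eq:power}
\end{align}
The vector $\xi_1$ is Gaussian, with $\FI(\xi_1)\leq dK^2/\dt$ and $\exp(2H_1/d)\geq2\pi\mathrm e\lambda\dt$. Iterating \eqref{eq:power} gives $H_n\geq\frac d2\log(2\pi\mathrm e\lambda t_n)-MT$. Combining this with \eqref{eq:maxent} and $\E(|\xi_n-x|^2)\leq Mt_n$, we find that $h_n\coloneqq H_n-\frac d2\log t_n$ satisfies $|h_n|\leq M$. Now \eqref{eq:onestep} gives
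\[
\tfrac12\lambda\dt\,\FI(\xi_{n+1})\leq h_{n+1}-h_n+\frac d{2n}+M\dt.
\]
Multiply by the increasing weights $t_{n+1}^{1/2}$ and sum. Summation by parts bounds the contribution of $h$ by $2T^{1/2}\max_n|h_n|$, and $\sum_nt_{n+1}^{1/2}/n\leq2(2T)^{1/2}$. Adding the term for $\xi_1$, which is not covered by this sum, the Cauchy-Schwarz inequality gives
\[
\dt\sum_{n=1}^{N'}\FI(\xi_n)^{1/2}\leq K(d\dt)^{1/2}+\Bigl(\dt\sum_{n=2}^{N'}t_n^{-1/2}\Bigr)^{1/2}\Bigl(\dt\sum_{n=2}^{N'}t_n^{1/2}\FI(\xi_n)\Bigr)^{1/2}\leq M.\qedhere
\]
\end{proof}

We can now show that summing a divergence along the scheme costs the size of the vector field. The divergence itself enters only with a factor $\dt^{1/2}$. The proof is a discrete form of the time reversal argument of \cite{LZ,FPS,Shaposhnikov}. For $j\geq1$ the vector $\hX_j$ has a density, so functions defined almost everywhere may be evaluated at it.

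\begin{lemma}
\label{lem:averaging}
Let $F_1,\dots,F_N\colon\R^d\to\R^d$ be locally Lipschitz, with $F_j$ and $\nabla F_j$ of polynomial growth. Set
\[
V_n\coloneqq\dt\sum_{j=1}^n\dv F_j(\hX_j),\qquad\Theta\coloneqq\max_{1\leq j\leq N}\bigl(|F_j(\hX_j)|+\dt^{1/2}|\dv F_j(\hX_j)|\bigr).
\]
Then $\|V^*\|_p\preceq\|\Theta\|_q$ for all $p\geq1$ and $q>\max\{p,2\}$.
\end{lemma}

\begin{proof}
\emph{A first moment bound.} We first replace $\hX$ by a chain $\xi$ as in lemma~\ref{lem:fisher}, and prove
\begin{equation}
\label{eq:firstmoment}
\E(V^*)\leq c(R+|x|)^c\|\Theta\|_2.
\end{equation}
Let $k_j(\xi_{j-1},y)$ be the conditional Gaussian density of $\xi_j$ given $\xi_{j-1}$, and let $\rho_j$ be the density of $\xi_j$. Put
\[
\omega_j\coloneqq\sigma_{j-1}(\xi_{j-1})^{-\top}\Delta W_{j-1}=-\dt\,\nabla_y\log k_j(\xi_{j-1},\xi_j),\qquad s_j\coloneqq\nabla\log\rho_j(\xi_j).
\]
Then $\E(|\omega_j|^2)\leq dK^2\dt$. Differentiating $\rho_j(y)=\E(k_j(\xi_{j-1},y))$ gives $\E(\omega_j\mid\xi_j)=-\dt\,s_j$. We decompose
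\begin{equation}
\label{eq:decomposition}
\dt\,\dv F_j(\xi_j)=m_j+m'_j-\dt\,F_j(\xi_j)\cdot s_j,
\end{equation}
where
\[
m_j\coloneqq\dt\,\dv F_j(\xi_j)-F_j(\xi_j)\cdot\omega_j,\qquad m'_j\coloneqq F_j(\xi_j)\cdot(\omega_j+\dt\,s_j).
\]

Gaussian integration by parts gives $\E_{j-1}(m_j)=0$. By the $L^1$ case of the Burkholder-Davis-Gundy inequality,
\[
\E\Bigl(\max_n\Bigl|\sum_{j\leq n}m_j\Bigr|\Bigr)\leq c\,\E\Bigl(\Theta\Bigl(T+\sum_j|\omega_j|^2\Bigr)^{1/2}\Bigr)\leq c\sqrt d\,\|\Theta\|_2.
\]

Next let $\mathcal G_j$ be generated by $\xi_j,\dots,\xi_{N'}$. Since $\omega_j$ is a function of $(\xi_{j-1},\xi_j)$, the variable $m'_j$ is $\mathcal G_{j-1}$-measurable. The Markov property gives $\E(\omega_j\mid\mathcal G_j)=\E(\omega_j\mid\xi_j)$, so $\E(m'_j\mid\mathcal G_j)=0$. Hence the $m_j'$ are martingale differences in reversed time. Using the same inequality and $\E(|\omega_j+\dt\,s_j|^2)\leq\E(|\omega_j|^2)$,
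\[
\E\Bigl(\max_n\Bigl|\sum_{j\leq n}m'_j\Bigr|\Bigr)\leq2\,\E\Bigl(\max_{n\geq0}\Bigl|\sum_{j>n}m'_j\Bigr|\Bigr)\leq c\sqrt d\,\|\Theta\|_2.
\]
The last term of \eqref{eq:decomposition} contributes at most $\|\Theta\|_2\,\dt\sum_j\FI(\xi_j)^{1/2}$. Lemma~\ref{lem:fisher} now gives \eqref{eq:firstmoment}.

\emph{Higher moments.} We return to $\hX$. Conditionally on $\mathcal F_{t_k}$, the sequence $(\hX_{k+j})_{j\geq0}$ is a chain of the above kind started at $\hX_k$. Therefore
\[
\E_k\Bigl(\max_{n\geq k}|V_n-V_k|\Bigr)\leq c(R+|\hX_k|)^c\,\E_k(\Theta^2)^{1/2}.
\]
With $V_{-1}=V_0=0$, the increment $|V_k-V_{k-1}|$ is $\mathcal F_{t_k}$-measurable and at most $\Theta$, so it is at most $\E_k(\Theta^2)^{1/2}$. The running maximum $\overline V_k\coloneqq\max_{n\leq k}|V_n|$ satisfies $\overline V_N-\overline V_{k-1}\leq\max_{n\geq k}|V_n-V_{k-1}|$. Hence $\E_k(\overline V_N-\overline V_{k-1})\leq\E_k(U)$ for
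\[
U\coloneqq c(R+\hX^*)^c\max_k\E_k(\Theta^2)^{1/2}.
\]
Lemma~\ref{lem:garsia} gives $\|V^*\|_p\leq p\|U\|_p$. Finally $\|U\|_p\preceq\|\Theta\|_q$ by H\"older's inequality, \eqref{eq:moments}, and Doob's inequality in $L^{q/2}$.
\end{proof}

\subsubsection{Strong error bounds for fully coupled processes}

\begin{theorem}
\label{thm:gradient}
Let $p\geq1$ and $q>2p$, and let $\epsilon\geq\epsilon_q$ and $\eta\geq\eta_p$ be positive. Under the standard assumptions,
\begin{align}
\Err_p&\preceq\dt^{1/2}+\epsilon+\epsilon^\alpha\eta^{1-\alpha}+\kappa\,\eta^{1+\alpha},\label{eq:gradientXY}\\
\Err^Z_p&\preceq\dt^{1/2}+\epsilon+\eta.\label{eq:gradientZ}
\end{align}
In particular, $\Err_p\preceq\dt^{1/2}+\epsilon+\kappa\eta^2$ when $\alpha=1$.
\end{theorem}

\begin{proof}
Since $|Y_{t_n}-\hY_n|\leq K|X_{t_n}-\hX_n|+|e_n|$, lemma~\ref{lem:stability} reduces \eqref{eq:gradientXY} to the same bound for $\|D^*\|_p$. We have $|\sigma_j(\hX_j)-B(t_j,\hX_j)|\leq K|e_j|$, so the stochastic sum in \eqref{eq:defect} contributes at most $c\,\epsilon$.

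For the drift, put $\delta\coloneqq\epsilon/\eta$ and $J_\delta(t,x)\coloneqq\E(J(t,x+\delta G))$, where $G$ is a standard Gaussian vector. Using $\partial_iJ_\delta(t,x)=\delta^{-1}\E((J(t,x+\delta G)-J(t,x))G_i)$, we have
\[
|J_\delta|\leq R,\qquad|J-J_\delta|\preceq\delta^\alpha,\qquad|\nabla J_\delta|\preceq\delta^{\alpha-1}.
\]
Let $w\coloneqq\hat u-u$. Suppressing the arguments $(t_j,\hX_j)$,
\begin{equation}
\label{eq:five}
\begin{aligned}
\mu_j-A={}&\bigl(a(\hY_j,\hZ_j)-a(u,\hZ_j)\bigr)+\bigl(a(u,v+\zeta_j)-A-J\zeta_j\bigr)\\
&+(J-J_\delta)\zeta_j+J_\delta(\zeta_j-B^\top\nabla w)+J_\delta B^\top\nabla w.
\end{aligned}
\end{equation}
The first term is at most $K|e_j|$. The fourth is $\preceq|e_j|$, because $\zeta_j-B^\top\nabla w=(\sigma_j-B)^\top\nabla\hat u$. The second is at most $\kappa|\zeta_j|^{1+\alpha}$ by \eqref{eq:alpha}, and the third is $\preceq\delta^\alpha|\zeta_j|$. Jensen's inequality gives $\|\dt\sum_j|\zeta_j|^\beta\|_p\leq c\,\eta^\beta$ for $1\leq\beta\leq2$. So the contribution of the first four terms to $\|D^*\|_p$ is
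\begin{equation}
\label{eq:four}
\preceq\epsilon+\kappa\eta^{1+\alpha}+\delta^\alpha\eta.
\end{equation}

Each of the $d$ components of the fifth term has the form $\nu\cdot\nabla w$, where $\nu$ is a column of $BJ_\delta^\top$. This field is locally Lipschitz in $x$, with
\[
|\nu|\preceq1+|x|,\qquad|\nabla\nu|\preceq(1+|x|)(1+\delta^{\alpha-1}).
\]
Let $F_j\coloneqq(w\nu)(t_j,\cdot)$. Then, almost everywhere,
\begin{equation}
\label{eq:product}
\nu\cdot\nabla w=\dv F_j-w\dv\nu.
\end{equation}
As $|\nabla w|\leq2K$, the quantity $\Theta$ of lemma~\ref{lem:averaging} satisfies
\[
\Theta+\max_{j\geq1}|(w\dv\nu)(t_j,\hX_j)|\preceq(1+\hX^*)\bigl((1+\delta^{\alpha-1})e^*+\dt^{1/2}\bigr).
\]
Choose $q'\in(2p,q)$. By H\"older's inequality and \eqref{eq:moments}, the $L^{q'}$-norm of the right-hand side is $\preceq(1+\delta^{\alpha-1})\epsilon+\dt^{1/2}$. The single term with $j=0$ contributes $\preceq\dt$. Applying lemma~\ref{lem:averaging} with exponent $q'$ to the others,
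\begin{equation}
\label{eq:fifth}
\Bigl\|\max_n\Bigl|\dt\sum_{j<n}(\nu\cdot\nabla w)(t_j,\hX_j)\Bigr|\Bigr\|_p\preceq\epsilon+\delta^{\alpha-1}\epsilon+\dt^{1/2}.
\end{equation}
Since $\delta^\alpha\eta=\delta^{\alpha-1}\epsilon=\epsilon^\alpha\eta^{1-\alpha}$, the bounds \eqref{eq:four} and \eqref{eq:fifth} prove \eqref{eq:gradientXY}.

For $t\in[t_n,t_{n+1}]$ write
\[
Z_t-\hZ_n=\bigl(v(t,X_t)-v(t_n,X_{t_n})\bigr)+\bigl(v(t_n,X_{t_n})-v(t_n,\hX_n)\bigr)-\zeta_n.
\]
The regularity of $v$ and \eqref{eq:moments} give $\Err_p^Z\preceq\dt^{1/2}+\Err_p+\eta$. By remark~\ref{rem:alpha} we may apply \eqref{eq:gradientXY} with $\alpha=0$, which proves \eqref{eq:gradientZ}.
\end{proof}

\begin{remark}
If $a$ does not depend on $z$, then only the first term of \eqref{eq:five} is present, and the proof gives $\Err_p\preceq\dt^{1/2}+\epsilon_p$. This extends theorem~\ref{thm:SM} to every $d$ and $p$, with the maximum inside the expectation and without uniform approximation. The term $\epsilon_p$ is unavoidable for every network, because $|e_n|\leq|Y_{t_n}-\hY_n|+K|X_{t_n}-\hX_n|$ gives $\epsilon_p\leq K\Err_p$.
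\end{remark}

Eliminating the gradient error gives our main result.

\begin{theorem}
\label{thm:main}
Let $p\geq1$ and $q>2p$. Suppose $\epsilon_q\leq\epsilon$ with $0<\epsilon\leq1$, and $\Loss\geq\max\{\Loss_p,\dt\}$. Under the standard assumptions, with $\bar\eta$ as in \eqref{eq:etabar},
\[
\Err_p\preceq\dt^{1/2}+\bar\eta^{\,1+\alpha}\qquad\text{and}\qquad\Err_p^Z\preceq\bar\eta.
\]
\end{theorem}

\begin{proof}
Apply theorem~\ref{thm:gradient} with $\eta\coloneqq\max\{\eta_p,\bar\eta\}$, which is $\preceq\bar\eta$ by theorem~\ref{thm:loss}. From \eqref{eq:etabar} we have $\max\{\epsilon,\dt\}\leq\bar\eta^2\leq1$. Hence $\epsilon$ and $\epsilon^\alpha\bar\eta^{1-\alpha}$ are at most $\bar\eta^{1+\alpha}$, while $\epsilon$ and $\dt^{1/2}$ are at most $\bar\eta$.
\end{proof}

\begin{corollary}
\label{cor:natural}
If in addition $\Loss_p\leq\Lambda\dt$ for some $\Lambda\geq1$, then
\[
\Err_p\preceq\Lambda\max\{\epsilon^{(1+\alpha)/2},\dt^{1/2}\}\qquad\text{and}\qquad\Err^Z_p\preceq\Lambda^{1/2}\max\{\epsilon^{1/2},\dt^{1/2}\}.
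\]
\end{corollary}

\begin{proof}
With $\Loss=\Lambda\dt$ we have $\bar\eta^2\leq\Lambda(\epsilon+\dt)$.
\end{proof}

\begin{corollary}
Let level $l$ use the step $\dt_l=2^{-l}\dt_0$ and a network with $\epsilon_q\leq\dt_l^{1/(1+\alpha)}$ and $\Loss_2\leq\Lambda\dt_l$, where $q>4$ and $\Lambda\geq1$. Let $P$ be a function of the values of $(X,Y)$ on the coarsest grid which is $1$-Lipschitz for the maximum norm. Then $\mathbb V(\widehat P_l-\widehat P_{l-1})\preceq\Lambda^2\dt_l$.
\end{corollary}

\begin{proof}
By corollary~\ref{cor:natural}, both $\|\widehat P_l-P\|_2$ and $\|\widehat P_{l-1}-P\|_2$ are $\preceq\Lambda\dt_l^{1/2}$.
\end{proof}

For a smooth drift it is thus enough to train to accuracy $\dt_l^{1/2}$. A bound which is linear in the gradient error would ask for accuracy $\dt_l$.

\subsubsection{Strong error bounds with finite differences}

A small change to the scheme removes the condition on the loss. For $h>0$ define the central difference gradient by $(\nabla_hf)_i(x)\coloneqq(f(x+h\mathbf e_i)-f(x-h\mathbf e_i))/(2h)$.

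\begin{theorem}
\label{thm:fd}
Replace $\nabla\hat u$ by $\nabla_h\hat u$ in \eqref{eq:schemeZ}, where $\eunif\leq h^2\leq1/d$. Then for every $p\geq1$, whatever the loss,
\[
\Err_p\preceq\dt^{1/2}+h^{1+\alpha}\qquad\text{and}\qquad\Err_p^Z\preceq\dt^{1/2}+h.
\]
\end{theorem}

\begin{proof}
At each grid time let
\[
w_i(x)\coloneqq\frac1{2h}\int_{-h}^h\hat u(x+s\mathbf e_i)\dd s-u(x).
\]
Then $w_i$ is Lipschitz and $(\nabla_h\hat u-\nabla u)_i=\partial_iw_i$. As $|\hat u-u|\leq h^2$ and $\nabla u$ is $c$-Lipschitz, Taylor's theorem gives $|w_i|\leq ch^2$ and $|\partial_iw_i|\leq ch$. Hence $|\nabla_h\hat u|\leq K+c\sqrt d\,h\leq c$. So \eqref{eq:chain} holds for the modified scheme, and with it lemmas \ref{lem:stability} and~\ref{lem:averaging}. Also $|e_n|\leq h^2$ and $|\zeta_n|\preceq h(1+|\hX_n|)$.

Now follow the proof of theorem~\ref{thm:gradient} with $\epsilon=h^2$ and $\eta=\max\{h,\eta_p\}\preceq h$. In \eqref{eq:five} replace $\nabla w$ by $\nabla_h\hat u-\nabla u$. The first four terms are bounded as before. For the fifth take $F_j\coloneqq(\nu_iw_i)_{i\leq d}$, so that \eqref{eq:product} becomes
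\[
\nu\cdot(\nabla_h\hat u-\nabla u)=\dv F_j-\sum_iw_i\,\partial_i\nu_i.
\]
Since $|w_i|\leq c\,\epsilon$, the bound \eqref{eq:fifth} is unchanged. Thus \eqref{eq:gradientXY} and \eqref{eq:gradientZ} hold, and they give the claim.
\end{proof}

\subsection{Sharpness of the bounds}
\label{sec:sharp}

\subsubsection{A matching lower bound}

Fix $\alpha\in[0,1]$. Take $d=3$, $T=1$, $X_0=0$, and $\phi=g=0$, with the forward equation
\begin{equation}
\label{eq:example}
\mathrm dX^1_t=|\sin Z^1_t|^{1+\alpha}\dd t+\mathrm dW^1_t,\qquad\mathrm dX^2_t=\mathrm dW^2_t,\qquad\mathrm dX^3_t=\sin(X^2_t)\dd W^2_t+\mathrm dW^3_t,
\end{equation}
where superscripts on $X$, $Z$, and $W$ denote components. Here $u=0$, $v=0$, and $X^1=W^1$. Assumptions \ref{as:coefficients}--\ref{as:alpha} hold with $K=2$, $R=3$, $J=0$, and $\kappa=1$.

\begin{theorem}
\label{thm:lower}
For every $p\geq1$ there is $c_0>0$ with the following property. For all $N\geq1$, $0<\epsilon\leq1$, and $\Loss\geq\dt$, there is a network with two sine neurons satisfying assumption~\ref{as:network}, $\eunif\leq\epsilon$, and $\Loss_p\leq\Loss$, for which the scheme \eqref{eq:scheme} applied to \eqref{eq:example} has
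\[
\Err_1\geq c_0\bigl(\dt^{1/2}+\bar\eta^{\,1+\alpha}\bigr)\qquad\text{and}\qquad\Err_1^Z\geq c_0\,\bar\eta.
\]
The network satisfies the terminal condition exactly.
\end{theorem}

\begin{proof}
Let $\ell\coloneqq\epsilon/\bar\eta$, and for $\vartheta\in(0,1]$ set
\[
\hat u(t,x)\coloneqq\vartheta\epsilon\sin(1-t)\sin(x_1/\ell).
\]
By the product-to-sum formula this is a linear combination of two sines of affine functions. We have $|\hat u|\leq\vartheta\epsilon$, $|\partial_t\hat u|\leq\vartheta$, $|\partial_1\hat u|\leq\vartheta\bar\eta$, and $|\partial_1^2\hat u|\leq\vartheta\bar\eta^2/\epsilon$. Also $\hZ_n=\partial_1\hat u(t_n,\hX_n)\mathbf e_1$.

\emph{The loss.} The increments $\Delta\hX^1_n$ are bounded by $\dt+|\Delta W_n^1|$, and Taylor's theorem gives
\[
|r_n|\leq2\vartheta\dt+\vartheta\min\bigl\{2\bar\eta|\Delta\hX_n^1|,\ \bar\eta^2|\Delta\hX_n^1|^2/\epsilon\bigr\}.
\]
Hence $\Loss_p\leq c\vartheta^2(\dt+\min\{\bar\eta^2,\bar\eta^4\dt/\epsilon^2\})$. By \eqref{eq:etabar}, either $\bar\eta^2\leq2\Loss$ or $\bar\eta^2\leq2\epsilon(\Loss/\dt)^{1/2}$. In both cases the minimum is at most $4\Loss$. We can therefore fix $\vartheta$, depending only on $p$, so that $\Loss_p\leq\Loss$.

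\emph{The hidden process.} The drift of $\hX^1$ is bounded by $1$. By Girsanov's theorem there is a measure $\mathbb Q$, with $\E((\mathrm d\mathbb Q/\mathrm d\mathbb P)^2)\leq\mathrm e$, under which $\hX_n^1$ is a centred Gaussian with variance $t_n$. Under $\mathbb Q$ the mean of $\cos^2(\hX^1_n/\ell)$ is $\frac12(1+\exp(-2t_n/\ell^2))\geq\frac12$. The Cauchy-Schwarz inequality then gives $\E(\cos^2(\hX^1_n/\ell))\geq1/(4\mathrm e)$. Moreover $\dt\sum_{n<N}\sin^2(1-t_n)\geq\int_0^1\sin^2t\dd t\geq\frac14$. So $Q\coloneqq\dt\sum_{n<N}|\hZ_n|^2$ satisfies
\[
\E(Q)\geq\frac{\vartheta^2\bar\eta^2}{16\mathrm e}.
\]
As $Z=0$ and $Q\leq\bar\eta^2$, we obtain $\Err^Z_1=\E(Q^{1/2})\geq\E(Q)/\bar\eta$, which is the second claim.

\emph{The forward process.} Since $|\hZ_n|\leq\bar\eta\leq1$, we have $|\sin\hZ^1_n|^{1+\alpha}\geq\frac14\bar\eta^{\alpha-1}|\hZ_n|^2$. Therefore
\begin{equation}
\label{eq:lowerX}
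\E(\hX^1_N-X^1_T)=\E\Bigl(\dt\sum_{n<N}|\sin\hZ^1_n|^{1+\alpha}\Bigr)\geq\frac{\vartheta^2\bar\eta^{1+\alpha}}{64\mathrm e}.
\end{equation}
The error in the third component is $\chi\coloneqq\sum_n\int_{t_n}^{t_{n+1}}(\sin W_t^2-\sin W^2_{t_n})\dd W_t^2$. For $s<t$, Gaussian integration by parts gives
\[
\E\bigl((\sin W^2_t-\sin W^2_s)(W^2_t-W^2_s)\bigr)=(t-s)\mathrm e^{-t/2},
\]
and so $\E(|\sin W^2_t-\sin W^2_s|^2)\geq(t-s)/\mathrm e$. Thus $\|\chi\|_2^2\geq\dt/(2\mathrm e)$, while $\|\chi\|_4\leq c\,\dt^{1/2}$. H\"older's inequality gives $\|\chi\|_1\geq\|\chi\|_2^3/\|\chi\|_4^2\geq\dt^{1/2}/c$. Together with \eqref{eq:lowerX} this proves the first claim.
\end{proof}

\begin{remark}
The first component of \eqref{eq:example} is a one dimensional equation in its own right. Take $\alpha=1$, so that $a=\sin^2z$, and let $\epsilon=\dt^{1/4}$ and $\Loss=\dt^{1/2}$. Then $\bar\eta=1$. The time step, the uniform error, and the loss all tend to zero, but by \eqref{eq:lowerX} the strong error does not. So theorem~\ref{thm:SM} is false if the restriction on $a$ is simply dropped.
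\end{remark}

\subsubsection{When the value error alone is enough}

This failure occurs for every drift which is not affine in the hidden process.

\begin{theorem}
\label{thm:affine}
Fix an equation satisfying assumptions \ref{as:coefficients}--\ref{as:pde}. For the scheme \eqref{eq:scheme} the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $(t,x)$ the map $z\mapsto a(t,x,u(t,x),z)$ is affine.
\item For every $K'$ and $p\geq1$ there is a constant $C$ such that $\Err_p\leq C\max\{\eunif,\dt^{1/2}\}$ for all $\dt\leq1$ and all functions $\hat u$ which are $K'$-Lipschitz in $x$ and have $\eunif\leq1$.
\item $\Err_1\to0$ along every sequence of time steps and functions $\hat u$, with bounded Lipschitz constants in $x$, for which $\dt\to0$ and $\eunif\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $J(t,x)$ be the linear part of the affine map. It is bounded, because $a$ is Lipschitz in $z$. It does not depend on $x$, because $|a(t,x,u(t,x),z)-a(t,x',u(t,x'),z)|\leq c|x-x'|$ for all $z$. After enlarging $K$ and $R$, the standard assumptions hold with $\alpha=1$ and $\kappa=0$, and theorem~\ref{thm:gradient} gives (ii). Clearly (ii) implies (iii). We now assume (iii) and prove (i).

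\emph{An averaged drift vanishes.} Let $\psi$ be smooth and $\mathbb Z^d$-periodic, and take $\hat u(t,x)\coloneqq u(t,x)+\dt\,\psi(x/\dt)$. Define
\[
\Psi(t,x,y)\coloneqq a\bigl(t,x,u,v+B^\top\nabla\psi(y)\bigr)-A,\qquad\overline\Psi(t,x)\coloneqq\int_{[0,1]^d}\Psi(t,x,y)\dd y,
\]
with $u$, $v$, $A$, and $B$ evaluated at $(t,x)$. Both functions are continuous, and are Lipschitz with linear growth in $x$ uniformly in the other variables. Uniformly in $n$ and $x$,
\[
\mu_n(x)-A(t_n,x)=\Psi(t_n,x,x/\dt)+O(\dt),\qquad\sigma_n(x)-B(t_n,x)=O(\dt).
\]
Given $\mathcal F_{t_{n-1}}$, the vector $\hX_n/\dt$ is Gaussian with covariance at least $K^{-2}\dt^{-1}\Id$. By its Fourier series, the density of this vector modulo $\mathbb Z^d$ differs from $1$ by at most $\sum_{k\in\mathbb Z^d\setminus\{0\}}\exp(-2\pi^2|k|^2/(K^2\dt))$, which tends to zero. The variables
\[
\Upsilon_n\coloneqq\Psi(t_n,\hX_{n-1},\hX_n/\dt)-\overline\Psi(t_n,\hX_{n-1}),\qquad n\geq1,
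\]
are therefore bounded in $L^2$, with $\max_n\|\E_{n-1}(\Upsilon_n)\|_1\to0$. Doob's inequality, applied to the martingale with increments $\dt(\Upsilon_n-\E_{n-1}(\Upsilon_n))$, now shows that $\max_n|\dt\sum_{j\leq n}\Upsilon_j|\to0$ in $L^1$. Replacing $\hX_{n-1}$ by $\hX_n$ changes $\Upsilon_n$ by $O(\dt^{1/2})$ in $L^1$. Hence
\[
\max_n\Bigl|D_n-\dt\sum_{j<n}\overline\Psi(t_j,\hX_j)\Bigr|\to0\quad\text{in }L^1.
\]
By (iii) we have $\max_n|\hX_n-X_{t_n}|\to0$ in $L^1$, and so $\|D^*\|_1\to0$ by lemma~\ref{lem:stability}. It follows that almost surely $\int_0^t\overline\Psi(s,X_s)\dd s=0$ for all $t$, and thus $\overline\Psi(t,X_t)=0$ for all $t$. The coefficients of $X$ are continuous and $BB^\top$ is uniformly positive definite. By the support theorem \cite{SV}, the law of $X_t$ gives positive mass to every open ball when $t>0$. By continuity, $\overline\Psi$ vanishes identically.

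\emph{The drift is affine.} Fix $(t,x)$ and let $f(y)\coloneqq a(t,x,u,v+B^\top y)-A$. This function is Lipschitz, $f(0)=0$, and $\int_{[0,1]^d}f(\nabla\psi)=0$ for all smooth periodic $\psi$. By rescaling and mollification, $\int_{\R^d}f(\nabla\psi)=0$ for all compactly supported Lipschitz $\psi$. It is classical in the calculus of variations that such an $f$ is linear \cite{Dacorogna}, and we include the short argument.

Let $y$ have non-zero coordinates with signs $s_i$, and take
\[
\psi(x')\coloneqq\max\bigl\{0,\ \min\{1+y\cdot x',\,1-s_1x'_1,\dots,1-s_dx'_d\}\bigr\}.
\]
Its support is a simplex, on which $\nabla\psi$ takes the value $y$ on a set of volume $m_0$ and the value $-s_i\mathbf e_i$ on a set of volume $m_i$. From $\int\nabla\psi=0$ we get $m_i=m_0|y_i|$, and in particular $m_0>0$. Hence $f(y)=-\sum_i|y_i|f(-s_i\mathbf e_i)$. Letting $y\to\mathbf e_i$ shows that $f(-\mathbf e_i)=-f(\mathbf e_i)$. Therefore $f(y)=\sum_iy_if(\mathbf e_i)$, and by continuity this holds for all $y$. As $B$ is invertible, (i) follows.
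\end{proof}

\section{Future research}
\label{sec:future}

\subsection{Degenerate diffusions}

Uniform ellipticity is used throughout lemmas \ref{lem:fisher} and~\ref{lem:averaging}. The hidden process only involves derivatives in the directions of the noise, so some averaging may survive under a H\"ormander condition. We do not know whether theorem~\ref{thm:gradient} does.

\subsection{Computable bounds}

The loss can be sampled, but the value error involves the unknown $u$. A computable estimate of $\epsilon_q$ which is not dominated by the gradient error would turn theorem~\ref{thm:main} into a stopping rule for training.

\subsection{Four-way differences}

The nested multilevel estimator of \cite{SM} contains a difference taken across both the time step and the network. Our results bound it only through the triangle inequality. Its sharp order in terms of $\epsilon$, $\dt$, and the loss is not determined here.

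\section{Conclusions}
\label{sec:conclusions}

We have determined the worst case strong error of Raissi's scheme for uniformly elliptic equations whose drift depends on the hidden process, in terms of the time step, the value error, and the loss. The linear response of the drift to the gradient error averages out, and the loss controls what remains. For smooth drifts and a loss of order $\dt$, this extends the bound $\max\{\epsilon,\dt^{1/2}\}$ of Sheridan-Methven \cite{SM} to such equations, in all dimensions and $L^p$-norms and without uniform approximation. The condition on the loss can be dropped exactly when the drift is affine in $Z$. For other drifts it can be avoided by applying central differences to a uniformly accurate network.

\end{document}
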